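# The Optimal Number of Laplacian Eigenfunctions for Tangent Space Estimation in a Thin Tube

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LEGO algorithm estimates the tangent spaces of a noisy manifold from the gradients of its first $m$ Laplacian eigenfunctions. Kohli, Robertson, Mishne and Cloninger asked for the smallest worst-case angle achievable on a tube of radius $\varepsilon$, and for the $m$ that achieves it. Consider a closed hypersurface of dimension $d\le7$ with nonconstant mean curvature $H$. We prove that, apart from finitely many values of $m$, the angle is asymptotically at least $\frac14(\sqrt2-1)^3\|\nabla H\|_\infty\varepsilon^2$. The bound is attained for curves, and in higher dimensions under a standard condition on geodesic loops. Attaining it requires $\varepsilon^2\lambda_m\to\frac12(\sqrt2-1)(d+4)$. We also find the exact level at which the angle jumps from $0$ to $\pi/2$. For non-convex plane curves no value of $m$ needs to be excluded, while an explicit convex curve shows that the exclusion is necessary in general.

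## 1. Introduction

Laplacian eigenfunctions provide coordinates on a manifold [2, 7], so their gradients carry information about its tangent spaces. Kohli, Robertson, Mishne and Cloninger [8] use this in their algorithm LEGO, which returns the leading singular directions of the gradients of the first $m$ eigenvectors. They model noisy data by a tube of radius $\varepsilon$ around the manifold and bound the integrated vertical energy of its Neumann eigenfunctions. They leave open the best uniform accuracy $\delta^*(\varepsilon)$ of the method and the corresponding number of eigenfunctions $m^*(\varepsilon)$ [8, §2.1]. In their experiments $m$ is a small constant.

Earlier work suggests that one should stay low in the spectrum. A fixed eigenfunction of a thin strip converges to an eigenfunction of the underlying curve [10], and a fixed number of graph Laplacian eigenvectors is stable under bounded noise [1]. Closest to the present question, Kokot, Murad and Meilă [9] show that noisy eigenpairs reflect the manifold up to eigenvalues of order $\varepsilon^{-2}$. These results do not compare the pointwise accuracy of different choices of $m$. A lower bound for $\delta^*$ must also cover eigenfunctions that oscillate across the tube.

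We show that the best choice lies deep in the spectrum. Low frequencies tilt the estimate along the gradient of the mean curvature. Frequencies comparable to $1/\varepsilon$ tilt it in the opposite direction. The two tilts have different profiles across the tube, so they cancel only in part, and the best partial cancellation determines the optimum.

### 1.1. Our contributions

We study the continuum problem of [8] for closed hypersurfaces. We make no claims about finite samples or higher codimension.

- **The optimum.** For $d\le7$ we find the sharp constant in the angle and the optimal $m$, which has order $\varepsilon^{-d}$ (Theorem 2.1). It is more accurate than any choice $1\ll m\ll\varepsilon^{-d}$ by a factor of $2(\sqrt2+1)^3\approx28$.
- **The breakdown.** The method remains consistent for a while after eigenfunctions with large vertical energy appear. It fails completely at every level above an explicit threshold (Theorem 2.2).
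- **Plane curves.** For non-convex closed curves we determine $\delta^*$ and $m^*$ to leading order with no restriction on $m$. We also construct a convex curve on which $m=4$ beats the general bound (Theorem 5.1).

The expansions we use are instances of adiabatic perturbation theory for thin tubes, as in [5]. We combine them with the spectral gap argument of Davis and Kahan [4], pointwise Weyl laws [6, 13, 14, 3], and an identity of Rellich type [12]. The gradient of the mean curvature also appears in the bias of a local tangent estimator in [11].

### 1.2. Organization

Section 2 states the main theorems. Sections 3 and 4 treat the spectrum below and above the first transverse eigenvalue, and Section 5 treats plane curves. The proofs are in the appendices.

## 2. The best achievable angle

Let $B\subset\mathbb R^{d+1}$ be a smooth, closed, connected, embedded hypersurface with metric $g$, unit normal $n$, shape operator $S=-dn$ and mean curvature $H=\operatorname{tr}S$. We assume that $B$ is not a round sphere, so $\nabla H\not\equiv0$ by Alexandrov's theorem. The tube is
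$$\mathcal T^\varepsilon=\{x+tn(x):x\in B,\ |t|\le\varepsilon\},$$
and the horizontal space at $x+tn(x)$ is $T_xB$. Our $\varepsilon$ is the $\varepsilon\mathrm r$ of [8].

Let $\phi_1,\phi_2,\dots$ be any real orthonormal basis of Neumann eigenfunctions of the tube, with eigenvalues $0=\lambda_1<\lambda_2\le\cdots$. Put
$$G=\sum_{j\le m}\operatorname{grad}\phi_j\,(\operatorname{grad}\phi_j)^T .$$
The LEGO estimate is the orthogonal complement of an eigenvector of $G$ with smallest eigenvalue. Its largest principal angle with $T_xB$ is the angle between that eigenvector and the line $\mathbb Rn(x)$. Let $\delta(m,\varepsilon)$ be the supremum of this angle over the tube, and over all choices of eigenvector in case of ties. The problem in [8] concerns $\delta^*(\varepsilon)=\inf_m\delta(m,\varepsilon)$.

The Neumann eigenvalues of $[-1,1]$ are $\nu_k=(k\pi/2)^2$, $k\ge0$. We say that a sequence $(m,\varepsilon)$ with $m\to\infty$ and $\varepsilon\to0$ has *level* $\mu\in[0,\infty]$ if $\varepsilon^2\lambda_m\to\mu$. The metric of the tube is within a factor $1+O(\varepsilon)$ of the product metric on $B\times[-\varepsilon,\varepsilon]$. By min–max and Weyl's law on $B$, having level $\mu$ is therefore equivalent to
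$$\varepsilon^dm\to(2\pi)^{-d}\omega_d\operatorname{Vol}(B)\sum_{k\ge0}(\mu-\nu_k)_+^{d/2},\tag{2.1}$$
where $\omega_d$ is the volume of the unit ball.

A point of $B$ is *self-focal* if the initial directions of the geodesic loops based there have positive measure. For example, real analytic surfaces of positive genus have no such points [14, §§1, 5]. Set
$$c_*=\frac{(\sqrt2-1)^3}{4}=0.01776\ldots,\qquad \mu_*=\frac{(\sqrt2-1)(d+4)}2 .$$

**Theorem 2.1.** *Let $d\le7$. There is $m_0=m_0(B)$ with the following properties.*

*(a) We have*
$$\liminf_{\varepsilon\to0}\ \varepsilon^{-2}\inf_{m\ge m_0}\delta(m,\varepsilon)\ \ge\ c_*\|\nabla H\|_\infty .$$

*(b) If $d=1$ or $B$ has no self-focal point, then the limit exists and equality holds. Every choice $m=m(\varepsilon)\ge m_0$ that attains it satisfies $\varepsilon^2\lambda_m\to\mu_*$, that is,*
$$m\sim(2\pi)^{-d}\omega_d\operatorname{Vol}(B)\,\mu_*^{d/2}\,\varepsilon^{-d}.$$

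*For $d\ge8$, part (a) holds with some positive constant depending only on $d$ in place of $c_*$.*

For surfaces the optimal number is about $0.099\operatorname{Area}(B)/\varepsilon^2$. The dimensions $d\le7$ are exactly those in which $\mu_*<\nu_1$.

**Theorem 2.2.** *Let $d\le7$. Put $\mu_c=\sigma_c\nu_1$, where $\sigma_c$ is the unique root in $(1,4)$ of*
$$\sigma^{d+2}=4(d+2)^2(\sigma-1)^d .$$
*Along a sequence of level $\mu$, we have $\delta(m,\varepsilon)\to0$ if $\mu<\mu_c$, and $\delta(m,\varepsilon)\to\pi/2$ if $\mu_c<\mu\le\infty$.*

For curves $\sigma_c\approx1.030$, and for surfaces $\sigma_c=4-2\sqrt2$.

## 3. Two curvature terms partly cancel below the first transverse eigenvalue

### 3.1. Preliminaries

From now on $\nabla$ and $\Delta$ act on $B$, and $t=\varepsilon\tau$. The metric of the tube is $g_t+dt^2$, where $g_t=g((I-tS)^2\cdot,\cdot)$, and its density is $\varrho=\det(I-tS)$. We normalize eigenfunctions with respect to $\frac12\varrho\,dx\,d\tau$, which changes $G$ only by a scalar.

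The positive Laplacian of the tube is $\mathcal L=-\varrho^{-1}\partial_t\varrho\,\partial_t-\Delta_{g_t}$. Taylor expansion and the Codazzi identity $\operatorname{div}S=\nabla H$ give
$$\varepsilon^2\mathcal L=P_0+\varepsilon H\partial_\tau-\varepsilon^3\tau L-\varepsilon^4\tau^2L_2+\varepsilon^2a\,\partial_\tau+\varepsilon^5L_3,\tag{3.1}$$
where
$$P_0=-\partial_\tau^2-\varepsilon^2\Delta,\qquad L=2S^{ab}\nabla_a\nabla_b+\nabla H\cdot\nabla .$$
Here $L_2$ is a fixed second-order operator on $B$. The function $a$ and the second-order tangential operator $L_3$ depend smoothly on $(x,\tau,\varepsilon)$.

Let $m\ge2$ and $V=\operatorname{span}(\phi_1,\dots,\phi_m)$. Choose a *cutoff* $\lambda\in[\lambda_m,\lambda_{m+1}]$, and put $h=\lambda^{-1/2}$ and $E=\varepsilon^2\lambda$. Then $h$ is bounded, and $\varepsilon=O(h)$ when $E$ is bounded.

We say that an expression $Rf$, linear in $f\in V$, is $O(\gamma)$ if
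$$\|(h\nabla)^i\partial_\tau^lRf\|_{L^2}\le C_{i,l}\,\gamma\,\|f\|_{L^2}$$
for each $i,l$ and all small $\varepsilon$. Sobolev embedding at scale $h$ and duality then give the pointwise bound
$$\sum_{j\le m}|R\phi_j(x,\tau)|^2\le C\gamma^2h^{-d}.\tag{3.2}$$

We use the following form of the pointwise Weyl law.

**Fact 3.1.** *Let $w_i$ be orthonormal eigenfunctions of $-\Delta$ with eigenvalues $\lambda_i^B$. In normal coordinates centered at $x$, and uniformly in $x$,*
$$h^{d+|\alpha|+|\beta|}\sum_{\lambda^B_i\le h^{-2}}\partial^\alpha w_i(x)\,\partial^\beta w_i(x)=(2\pi)^{-d}\int_{|\xi|\le1}(i\xi)^\alpha(-i\xi)^\beta\,d\xi+O(h).\tag{3.3}$$
*If $d\ge2$ and $B$ has no self-focal point, the error is $o(h)$.*

For $d\ge2$ this is [3, (4), (5) and Theorem 2] restricted to the diagonal. The main term there uses geodesic distance, and replacing it by Euclidean distance in normal coordinates costs $O(h^2)$. For $d=1$ the left side is a Riemann sum.

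### 3.2. Our results

Let $Uf=\frac12\int_{-1}^1f\,d\tau$ and $u_j=U\phi_j$. Let $q,\tilde q$ be the odd polynomials with
$$q'=\tfrac12(1-\tau^2),\qquad \tilde q'=\tfrac1{24}(1-\tau^2)(5-\tau^2).$$
They satisfy $-q''=\tau$ and $-\tilde q''=q$. In the next two lemmas, $E$ stays below a fixed number smaller than $\nu_1$.

**Lemma 3.2.** *For $f\in V$ and $u=Uf$,*
$$f=u+\varepsilon^3qLu+\varepsilon^5\tilde q\,[\Delta,L]u+\varepsilon^4Yu+O(\varepsilon^3E),\tag{3.4}$$
*where $Y=y_1(\tau)HL+y_2(\tau)\varepsilon^2L^2+y_3(\tau)L_2$ for fixed polynomials $y_i$. Moreover,*
$$-h^2\Delta Uf-U(h^2\mathcal Lf)=O(\varepsilon^2).\tag{3.5}$$

The averages $u_j$ need not be close to individual eigenfunctions of $B$. They nevertheless obey the same Weyl law.

**Lemma 3.3.** *As $h\to0$, formula (3.3) holds with the sum replaced by $\sum_{j\le m}\partial^\alpha u_j\,\partial^\beta u_j$. The error is $o(h)$ in each of the following cases:*

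*(i) $d\ge2$ and $B$ has no self-focal point;*

*(ii) $d=1$ and $\operatorname{Vol}(B)\sqrt\lambda/2\pi\in\mathbb Z+\frac12$.*

These lemmas yield the profile of the error across the tube:
$$\Psi_\mu(\tau)=\frac{1-\tau^2}{2}\Big(1-\frac{\mu\,(5-\tau^2)}{d+4}\Big).$$

**Proposition 3.4.** *Along a sequence of level $\mu\in[0,\nu_1)$, we have $\delta(m,\varepsilon)=O(\varepsilon^2)$ and*
$$\liminf\ \varepsilon^{-2}\delta(m,\varepsilon)\ge\|\Psi_\mu\|_\infty\|\nabla H\|_\infty .$$
*In cases (i) and (ii), the angle at $(x,\tau)$ is $\varepsilon^2|\Psi_\mu(\tau)||\nabla H(x)|+o(\varepsilon^2)$, uniformly on the tube.*

In these two cases, for $d\le 8$, the level $\mu=(d+4)/5$ makes the error $o(\varepsilon^2)$ on $B$ itself, though not on the rest of the tube.

## 4. Going deeper in the spectrum does not help

Let $\psi_0=1$ and $\psi_k=\sqrt2\cos(k\pi(1+\tau)/2)$ be the transverse modes. Put $p_0=0$ and $q_0=\tau^3/3-\tau$. For $k\ge1$ put
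$$p_k=\frac{\tau\psi_k}2+\frac{\psi_k'}{2\nu_k},\qquad q_k=\frac{\tau\psi_k+(1-\tau^2+\nu_k^{-1})\psi_k'}{2\nu_k}.$$
These functions satisfy the Neumann condition, have parity opposite to that of $\psi_k$, and solve
$$p_k''+\nu_kp_k=\psi_k',\qquad q_k''+\nu_kq_k=2\tau\psi_k.\tag{4.1}$$

Write $\langle F\rangle_k=\int_{|\xi|^2\le\mu-\nu_k}F\,d\xi$, with $\xi\in\mathbb R^d$. With $f_k=p_k+\xi_1^2q_k$, define
$$T_k=\tau\xi_1^2\psi_k^2+(2\xi_1^2+\nu_k)\psi_kf_k-\psi_k'f_k',$$
$$D_\mu(\tau)=\sum_k\langle\xi_1^2\psi_k^2-\psi_k'^2\rangle_k,\qquad N_\mu(\tau)=\sum_k\int_\tau^1\langle T_k\rangle_k\,d\tau' .$$
The even function $D_\mu$ is the limiting gap between the horizontal and vertical entries of $G$. The function $N_\mu$ describes the mixed entries after averaging. For $0<\mu\le\nu_1$ one has $N_\mu/D_\mu=\Psi_\mu$, in agreement with Proposition 3.4.

**Proposition 4.1.** *Consider a sequence of level $\mu\in(0,\infty]$.*

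*(a) If $\mu<\infty$ and $D_\mu>0$ on $[-1,1]$, then $\delta\to0$. If $\mu=\infty$ or $D_\mu$ takes a negative value, then $\delta\to\pi/2$.*

*(b) If $\varepsilon^{-2}\delta\to c<\infty$, then $|N_\mu|\,\|\nabla H\|_\infty\le c\,D_\mu$ on $[-1,1]$.*

Part (b) requires no assumption on geodesics or eigenvalue gaps. It reduces the lower bound to inequalities between explicit functions.

**Lemma 4.2.** *(a) In every dimension, $N_\mu\not\equiv0$ for $\mu>0$, and $D_\mu$ takes a negative value for all large $\mu$.*

*(b) If $d\le7$, then $D_\mu>0$ for $0<\mu<\mu_c$, and $D_\mu$ takes a negative value for every $\mu>\mu_c$.*

*(c) If $d\le7$ and $\nu_1\le\mu\le\mu_c$, then $N_\mu(0)\le-0.06\langle\xi_1^2\rangle_0$ and $D_\mu(0)\le\langle\xi_1^2\rangle_0$.*

## 5. Plane curves

For $d=1$ the mean curvature is the curvature $\kappa$, and the small values of $m$ can be analyzed explicitly.

**Theorem 5.1.** *(a) Suppose that $\kappa$ vanishes somewhere, as it does on every non-convex curve. Then Theorem 2.1 holds with $m_0=1$. Thus*
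$$\delta^*(\varepsilon)\sim\frac{(\sqrt2-1)^3}{4}\|\kappa'\|_\infty\,\varepsilon^2,\qquad m^*(\varepsilon)\sim\sqrt{\frac{5(\sqrt2-1)}2}\ \frac{\operatorname{Length}(B)}{\pi\varepsilon}.$$

*(b) On the convex curve of length $2\pi$ with curvature $\kappa(s)=\sqrt5/(1+4\sin^22s)$, we have $\delta(4,\varepsilon)=o(\varepsilon^2)$.*

Part (b) shows that $m_0$ cannot be removed from Theorem 2.1.

## Appendix A. Proofs from Section 2

**Proof of Theorem 2.1.** Put $a=\mu/(d+4)$ and $z=1-\tau^2\in[0,1]$, so that $\Psi_\mu=\frac12z(1-4a-az)$. At $a=(\sqrt2-1)/2$ this quadratic has maximum $c_*$, at $z=\sqrt2-1$, and minimum $-c_*$, at $z=1$. For each $z>0$ it is strictly decreasing in $a$. Hence $\|\Psi_\mu\|_\infty\ge c_*$, with equality only for $\mu=\mu_*$.

Let $d\le7$, and consider a sequence of level $\mu$. Propositions 3.4 and 4.1 and Lemma 4.2 give
$$\liminf\frac{\delta(m,\varepsilon)}{\varepsilon^2\|\nabla H\|_\infty}\ge\begin{cases}\|\Psi_\mu\|_\infty,&0\le\mu<\nu_1,\\0.06,&\nu_1\le\mu\le\mu_c,\\ \infty,&\mu_c<\mu\le\infty.\end{cases}\tag{A.1}$$

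There is $m_0$ such that $\liminf_{\varepsilon\to0}\varepsilon^{-2}\delta(m,\varepsilon)\ge\frac14\|\nabla H\|_\infty$ for every fixed $m\ge m_0$. Otherwise a diagonal choice would give a sequence of level $0$ violating (A.1), since $\|\Psi_0\|_\infty=\frac12$.

Every sequence with $\varepsilon\to0$ and $m\ge m_0$ has a subsequence that either has constant $m$ or has a level. This proves (a), and shows that equality forces level $\mu_*$.

To attain equality, choose $\lambda$ with $\varepsilon^2\lambda\to\mu_*$, subject to (ii) when $d=1$. Let $m$ be the number of eigenvalues at most $\lambda$, and apply the last assertion of Proposition 3.4. The formula for $m$ is (2.1).

Now let $d\ge8$. The first line of (A.1) is unchanged, and $\delta\to\pi/2$ at all large levels by Lemma 4.2(a). On the remaining compact interval of levels, $\|N_\mu\|_\infty$ is continuous and positive, and $D_\mu$ is bounded. Proposition 4.1(b) therefore gives a positive lower bound there, and we conclude as before. ∎

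**Proof of Theorem 2.2.** Use Proposition 3.4 for $\mu=0$. For $\mu>0$, use Proposition 4.1(a) and Lemma 4.2(b). ∎

## Appendix B. Proofs from Section 3

Write $|f|_s=\|(1-h^2\Delta)^{s/2}f\|_{L^2}$.

**Lemma B.1.** *If $E$ is bounded, then $f=O(1)$ and $\partial_\tau f=O(E)$ for $f\in V$.*

*Proof.* Let $\mathcal L_0=-\partial_t^2-\Delta$ and $M_s=|f|_{s+2}+h^2|\partial_t^2f|_s$. With the Neumann condition, the two summands of $\mathcal L_0$ are commuting nonnegative operators. Hence $M_s\le2|(1+h^2\mathcal L_0)f|_s$.

Since $\partial_tf$ vanishes at $t=\pm\varepsilon$, we have $|\partial_tf|_s\le C\varepsilon|\partial_t^2f|_s$. It follows that $h^2|(\mathcal L-\mathcal L_0)f|_s\le C_s\varepsilon M_s$. For small $\varepsilon$ this gives
$$M_s\le4|(1+h^2\mathcal L)f|_s .$$
The operator $1+h^2\mathcal L$ preserves $V$ and has norm at most $2$ there. Induction on $s$ gives $|f|_s\le C_s\|f\|$ and $|\partial_\tau^2f|_s\le C_sE\|f\|$, and hence the same bound for $\partial_\tau f$. Higher $\tau$-derivatives are bounded by differentiating (3.1). ∎

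**Proof of Lemma 3.2.** For a linear map $e$ defined on $V$, put
$$\operatorname{Res}(e)f=P_0(ef)-e(\varepsilon^2\mathcal Lf).$$
Suppose each $ef$ satisfies the Neumann condition and has zero $\tau$-mean. Then
$$\operatorname{Res}(e)=O(\gamma)\quad\Longrightarrow\quad e=O(\gamma).\tag{B.1}$$
Indeed, $P_0\ge\nu_1$ on such functions, and $\varepsilon^2\mathcal L$ has norm at most $E$ on $V$. So the norm $n_s$ of $e$ with respect to $|\cdot|_s$ satisfies $\nu_1n_s\le En_s+C_s\gamma$. The $\tau$-derivatives are then bounded using $\partial_\tau^2ef=-\varepsilon^2\Delta ef-e(\varepsilon^2\mathcal Lf)+O(\gamma)$.

The map $f\mapsto f-u$ has residual $(I-U)(P_0-\varepsilon^2\mathcal L)f$. This is $O(\varepsilon E)$ by (3.1) and Lemma B.1. Hence $f-u=O(\varepsilon E)$, and therefore
$$(P_0-\varepsilon^2\mathcal L)f=-\varepsilon H\partial_\tau f+\varepsilon^3\tau Lf+\varepsilon^4\tau^2L_2f+O(\varepsilon^3E)=\varepsilon^3\tau Lu+O(\varepsilon^2E).\tag{B.2}$$
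Averaging in $\tau$ and dividing by $E$ proves (3.5).

Let $y(\tau)$ be a polynomial and $K$ a differential operator of order $k$ on $B$. By (3.5),
$$\operatorname{Res}(yKU)f=-y''Ku-\varepsilon^2y[\Delta,K]u+O(h^{-k}\varepsilon^2E).\tag{B.3}$$
Put $e_2f=f-u-\varepsilon^3qLu$. By (B.2) and (B.3) its residual is $O(\varepsilon^2E)$, so $e_2=O(\varepsilon^2E)$. Substituting this back into the middle expression of (B.2) gives
$$\operatorname{Res}(e_2)f=\varepsilon^5q[\Delta,L]u+\varepsilon^4(I-U)\big(-q'HL+\varepsilon^2\tau qL^2+\tau^2L_2\big)u+O(\varepsilon^3E).$$

Let $y_1,y_2,y_3$ be the Neumann polynomials of mean zero for which $-y_i''$ is the mean-zero part of $-q'$, $\tau q$ and $\tau^2$, respectively. By (B.3), the map $\varepsilon^5\tilde q[\Delta,L]U+\varepsilon^4YU$ has the same residual as $e_2$, up to
$$O(\varepsilon^3E+\varepsilon^7h^{-4}+\varepsilon^6h^{-3})=O(\varepsilon^3E).$$
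Now (B.1) gives (3.4). ∎

**Proof of Lemma 3.3.** Let $A=-h^2\Delta$, and regard $U$ as a map $V\to L^2(B)$. We first show that, for $0<r\le1$,
$$|\mathbf 1(A\ge1+r)Uf|_s\le C_s\frac{\varepsilon^2}r\|f\|,\qquad\|(I-UU^*)\mathbf 1(A\le1-r)\|\le C\frac{\varepsilon^2}r.\tag{B.4}$$
By (3.5), the norm $n_s$ of the first map satisfies $(1+r)n_s\le n_s+C_s\varepsilon^2$. This is the first bound.

For the second, take a unit vector $v$ in the range of $\mathbf 1(A\le1-r)$. The function $Wv=v+\varepsilon^3qLv$ satisfies the Neumann condition, and (3.1) gives $h^2\mathcal LWv-WAv=O(\varepsilon^2)$. Since $h^2\mathcal L\ge1$ on $V^\perp$, the same gap argument shows that $Wv$ is within $C\varepsilon^2/r$ of $V$.

The first-order terms of $Wv$, of $f$ and of $\varrho$ all have zero $\tau$-mean. So $\langle Wv,f\rangle=\langle v,Uf\rangle+O(\varepsilon^2)\|f\|$ for $f\in V$. Hence $\|U^*v-Wv\|\le C\varepsilon^2/r$, and averaging in $\tau$ proves the second bound.

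Now let $a$ be the distribution $v\mapsto h^{d/2+|\alpha|}\partial^\alpha v(x)$, and define $a'$ in the same way with $\beta$. The normalized sum in the lemma is $\langle U^*a,U^*a'\rangle$. Let $\rho$ bound the errors in (3.3) for these multi-indices and all cutoffs in $[\lambda/2,2\lambda]$. Put $r_0=\max(\rho,\varepsilon^{4/3})$.

Split $a=a_-+a_0+a_+$ according to whether $A\le1-r_0$, $|A-1|<r_0$ or $A\ge1+r_0$. By (3.3), for $r_0\le r\le1$ the part of $a$ with $|A-1|\le r$ has norm at most $C\sqrt r$. Also $|a|_{-s}\le C$ for large $s$, which controls the part with $A\ge2$. Summing (B.4) over dyadic $r\ge r_0$ gives
$$\|U^*a_+\|+\|(I-UU^*)a_-\|\le C\varepsilon^2r_0^{-1/2}.$$
The same holds for $a'$. The three spectral ranges are orthogonal, so
$$\langle U^*a,U^*a'\rangle=\langle a_-,a'_-\rangle+\langle U^*a_0,U^*a_0'\rangle+O(\varepsilon^2r_0^{-1/2}).$$
The first term is the main term of (3.3) up to $O(r_0)$, and the second is $O(r_0)$. The total error is $O(\rho+\varepsilon^{4/3})$. This is $O(h)$ in general and $o(h)$ in case (i).

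In case (ii), take instead $r_0=ch$ with $c>0$ small. Then $a_0=a_0'=0$, and $\langle a_-,a_-'\rangle$ is a midpoint Riemann sum for the main term. The error is $O(h^2+\varepsilon^2h^{-1/2})=o(h)$. ∎

**Proof of Proposition 3.4.** Write $G=\begin{pmatrix}G_h&b\\b^T&G_v\end{pmatrix}$ with respect to $T_xB\oplus\mathbb Rn$. If $(-y,1)$ is an eigenvector, its angle with $n$ is $\arctan|y|$, and the eigenvalue equation gives
$$b=\big(G_h-(G_v-b\cdot y)I\big)y.\tag{B.5}$$
We have $b=(I-tS)^{-1}\tilde b$, where $\tilde b=\sum_j\nabla\phi_j\,\partial_t\phi_j$. Put $\Gamma=\sum_j\nabla u_j\otimes\nabla u_j$. By (3.4), (3.2) and Cauchy–Schwarz,
$$G_h=\Gamma+O(\varepsilon h^{-d-2}),\qquad G_v=O(\varepsilon^2h^{-d-2}),\tag{B.6}$$
and
$$\begin{aligned}\tilde b={}&\varepsilon^2q'\sum_j\nabla u_j\,Lu_j+\varepsilon^4\tilde q'\sum_j\nabla u_j\,[\Delta,L]u_j\\&+\varepsilon^3\sum_j\nabla u_j\,(\partial_\tau Y)u_j+\varepsilon^5qq'\sum_j(\nabla Lu_j)Lu_j+O(\varepsilon^3h^{-d-2}).\end{aligned}\tag{B.7}$$

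We evaluate these sums by Lemma 3.3. With $\mathcal N=(2\pi)^{-d}\omega_dh^{-d-2}/(d+2)$, we have $\Gamma/\mathcal N\to g$ uniformly. The top-order terms of the last two sums in (B.7) contain an odd number of derivatives, so their main terms vanish. Both therefore contribute $O(\varepsilon^3h^{-d-2})$.

The first sum is $\Gamma\nabla H+2\mathcal N\,\Xi$, where
$$\Xi_c=\mathcal N^{-1}S^{ab}\sum_j\nabla_cu_j\nabla_a\nabla_bu_j=\mathcal N^{-1}S^{ab}\big(\nabla_a\Gamma_{bc}-\tfrac12\nabla_c\Gamma_{ab}\big).$$
By the first expression, $\Xi$ is bounded, and it tends to zero uniformly in cases (i) and (ii). By the second, it always tends to zero in the sense of distributions.

For the second sum, the third-order part of $[\Delta,L]$ is $4(\nabla^cS^{ab})\nabla_c\nabla_a\nabla_b$. Moreover,
$$\int_{|\xi|\le1}\xi_e\xi_c\xi_a\xi_b\,d\xi=\frac{\omega_d(\delta_{ec}\delta_{ab}+\delta_{ea}\delta_{cb}+\delta_{eb}\delta_{ca})}{(d+2)(d+4)}.$$
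By the Codazzi identity, each of the three contractions with $\nabla^cS^{ab}$ equals $\nabla_eH$. Since $i(-i)^3=-1$, the second sum is $-12\mathcal Nh^{-2}(\nabla H+o(1))/(d+4)$.

Altogether $G/\mathcal N\to\operatorname{diag}(I,0)$, and (B.5) gives, uniformly on the tube,
$$\varepsilon^{-2}y=\Psi_\mu(\tau)\nabla H+(1-\tau^2)\,\Xi+o(1).$$
All three assertions follow. For the lower bound we use that the supremum norm is lower semicontinuous under distributional convergence. ∎

## Appendix C. Proofs from Section 4

For $|z|\le1$ define
$$F(z)=(1-z^2)^{d/2}\big(1-(d+3)z^2\big),\qquad K(z)=(1-z^2)^{d/2}\big(1+(d+1)z^2\big),$$
and extend both by zero. Since $F=-\big((1-z^2)^{d/2+2}\big)''/(d+4)$, we have $\int F=0$. Since $K(z)>K(0)$ for small $z\ne0$, the function $K$ is not positive definite. Its Fourier transform is therefore negative somewhere, so there is $y_0>0$ with
$$\int\big(F(z)+K(z)\cos2y_0z\big)\,dz<0.\tag{C.1}$$

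**Proof of Proposition 4.1(a).** Suppose first that $\mu<\infty$. Dilate the tube by $1/\varepsilon$, using normal coordinates about any sequence of points of $B$. The coefficients of the Laplacian converge smoothly on compact sets to those of the slab $\mathbb R^d\times[-1,1]$, and the boundary condition is unchanged.

Smooth compactly supported Neumann functions form a core for the slab Laplacian. Hence the resolvents converge on compactly supported functions, and the spectral measures of such functions converge weakly. The limiting measures have no atoms, so the kernel of the projection onto $V$ converges as a distribution.

Local elliptic estimates up to the boundary bound every derivative of a dilated element of $V$ by its $L^2$ norm. The kernels are thus bounded in every $C^s_{\rm loc}$, and they converge with all derivatives:
$$\varepsilon^d\sum_{j\le m}\phi_j(\varepsilon w,\tau)\phi_j(\varepsilon w',\tau')\to(2\pi)^{-d}\sum_k\psi_k(\tau)\psi_k(\tau')\langle e^{i\xi\cdot(w-w')}\rangle_k.\tag{C.2}$$
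Put $Z=(2\pi\varepsilon)^{-d}$. The base points were arbitrary, so uniformly on the tube
$$\frac{\varepsilon^2G}{Z}\to\operatorname{diag}\Big(\sum_k\langle\xi_1^2\rangle_k\psi_k^2\,I,\ \sum_k\langle1\rangle_k\psi_k'^2\Big).\tag{C.3}$$
The bottom eigenvector becomes vertical where $D_\mu>0$ and horizontal where $D_\mu<0$.

If $\mu=\infty$, dilate by $\sqrt{\lambda_m}$ about a boundary point. The same argument gives convergence to the Neumann spectral projection of a half-space at energy $1$. At distance $y_0$ from its boundary, the horizontal entry minus the vertical entry is a positive multiple of
$$\int_{|\xi|^2+z^2\le1}\big(\xi_1^2\cos^2y_0z-z^2\sin^2y_0z\big)\,d\xi\,dz.$$
Integrating in $\xi$ gives a positive multiple of the integral in (C.1). Hence $\delta\to\pi/2$. ∎

**Proof of Proposition 4.1(b).** By part (a), $\mu<\infty$ and $D_\mu\ge0$. Here $h$ is comparable to $\varepsilon$. Let $\phi=\phi_j$ with $j\le m$, and put $E_j=\varepsilon^2\lambda_j$ and $A=-\varepsilon^2\Delta$. All bounds below are uniform in $j$, and $\phi=O(1)$ by Lemma B.1.

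*Step 1: decomposition into transverse modes.* Fix $k_0$ with $\nu_{k_0+1}>\mu+1$. For $k\le k_0$ put
$$W_k=\psi_k+\varepsilon C_k,\qquad C_k=p_kH-\tfrac12q_k\,\varepsilon^2L .$$
Equations (3.1) and (4.1) give $\varepsilon^2\mathcal LW_kv=W_k(A+\nu_k)v+O(\varepsilon^2)$ whenever $v=O(1)$. Define
$$v_k=U(\psi_k\phi)-\varepsilon\sum_{l\le k_0}U\big(\psi_k\,C_lU(\psi_l\phi)\big),\qquad e=\phi-\sum_{k\le k_0}W_kv_k,\qquad z_k=(A+\nu_k-E_j)v_k.$$
Then $e$ satisfies the Neumann condition, $U(\psi_ke)=O(\varepsilon^2)$ for $k\le k_0$, and
$$(\varepsilon^2\mathcal L-E_j)e+\sum_kW_kz_k=O(\varepsilon^2).$$

Suppose that $e$ and all $z_k$ are $O(\varepsilon^i)$, where $i\in\{0,1\}$. This holds for $i=0$. Then
$$(P_0-E_j)e+\sum_k\psi_kz_k=O(\varepsilon^{i+1}).$$
Projecting onto $\psi_k$ gives $z_k=O(\varepsilon^{i+1})$. On the remaining modes $P_0-E_j\ge\frac12$, so also $e=O(\varepsilon^{i+1})$. Applying this twice, we obtain
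$$\phi=\sum_kW_kv_k+O(\varepsilon^2),\qquad(A+\nu_k-E_j)v_k=O(\varepsilon^2).\tag{C.4}$$

*Step 2: different modes decouple.* Let $R$ be a polynomial in $\varepsilon\nabla$ whose coefficients are smooth with bounded derivatives. By (C.4),
$$(\nu_k-\nu_l)\langle Rv_k,v_l\rangle=\langle[A,R]v_k,v_l\rangle+O(\varepsilon^2).$$
The commutator is $\varepsilon$ times an operator of the same kind. Using the identity twice gives
$$\langle Rv_k,v_l\rangle=O(\varepsilon^2)\qquad(k\ne l).\tag{C.5}$$

*Step 3: a Rellich identity.* Fix a smooth vector field $X$ on $B$, and put $J(\tau)=\varepsilon^2\int_BX\cdot\tilde b\,\varrho\,dx$. The Neumann condition gives $J(\pm1)=0$. Differentiate in $\tau$, use the eigenvalue equation, and integrate by parts on $(B,g_t)$. This gives $J'=\varepsilon M$, where
$$M=\int_B\operatorname{tr}(\mathsf T\,\nabla^{g_t}X)\,\varrho\,dx,$$
$$\mathsf T^a_b=\sum_{j\le m}\Big[\varepsilon^2g_t^{ac}\partial_c\phi_j\partial_b\phi_j-\tfrac12\delta^a_b\big(\varepsilon^2|d_x\phi_j|_{g_t}^2+(\partial_\tau\phi_j)^2-E_j\phi_j^2\big)\Big].$$

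Insert (C.4), together with $E_j\phi=\sum_kW_k(A+\nu_k)v_k+O(\varepsilon^2)$. Discard the cross terms by (C.5), and expand $W_k$, $g_t$ and $\varrho$ to first order. Since $m=O(Z)$, we get
$$M=M_0+\varepsilon M_1+O(\varepsilon^2Z).$$
The function $M_0$ is even in $\tau$. The function $M_1$ is odd, because each first-order term either carries a factor $\tau$ or replaces one $\psi_k$ by $p_k$ or $q_k$.

*Step 4: the limit of $M_1$.* Each term of $M_1$ is a quadratic expression in $(\varepsilon\nabla)$-derivatives of $v_k=U(\psi_k\phi_j)+O(\varepsilon)$, summed over $j$. By (C.2), its limit after division by $Z$ is computed by replacing $v_k$ with a plane wave of frequency $\xi$ and applying $\langle\cdot\rangle_k$.

Thus $\lim M_1/Z$ is the coefficient of $\varepsilon$ in the integral defining $M$, once $\mathsf T$ is replaced by
$$\sum_k\Big\langle\chi_k^2\,g_t^{-1}\xi\otimes\xi-\tfrac12\big(\chi_k'^2+(|\xi|_{g_t}^2-|\xi|^2-\nu_k)\chi_k^2\big)I\Big\rangle_k,$$
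where $\chi_k=\psi_k+\varepsilon\big(Hp_k+S(\xi,\xi)q_k\big)$. By orthogonal invariance this tensor has the form
$$a_0(\tau)I+\varepsilon\big(a_1(\tau)HI+a_2(\tau)S\big)+O(\varepsilon^2).$$
Taking $S=e_1\otimes e_1$ and reading off the $(1,1)$ entry gives $a_1+a_2=\sum_k\langle T_k\rangle_k$.

The term $a_0I$ contributes nothing, by the divergence theorem on $(B,g_t)$. Since $\operatorname{div}S=\nabla H$, we conclude that, uniformly in $\tau$,
$$M_1/Z\to-\sum_k\langle T_k\rangle_k\int_BX\cdot\nabla H .$$
Integrating the odd part of $J'=\varepsilon M$ from $\tau$ to $1$ yields
$$\frac{J(\tau)+J(-\tau)}{2\varepsilon^2Z}\to N_\mu(\tau)\int_BX\cdot\nabla H .$$

Finally, (B.5) and (C.3) give $\varepsilon^2|\tilde b|/Z\le(D_\mu(\tau)+o(1))\tan\delta$. Therefore
$$|N_\mu(\tau)|\,\Big|\int_BX\cdot\nabla H\Big|\le c\,D_\mu(\tau)\int_B|X| .$$
Taking the supremum over $X$ with $\int_B|X|=1$ proves the claim. ∎

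**Proof of Lemma 4.2.** Put $\sigma=\mu/\nu_1$, $\Lambda=\sqrt\sigma$ and $\theta=\pi(1+\tau)$. The moments of a ball satisfy
$$\langle\xi_1^2\rangle_k=\frac{\mu-\nu_k}{d+2}\langle1\rangle_k,\qquad\langle\xi_1^4\rangle_k=\frac{3(\mu-\nu_k)}{d+4}\langle\xi_1^2\rangle_k.\tag{C.6}$$
Hence $D_\mu(\tau)$ is a positive multiple of
$$Q(\theta)=\sum_{k\in\mathbb Z}\big(F(k/\Lambda)+K(k/\Lambda)\cos k\theta\big).$$

*(a)* Since $\psi_k'(1)=f_k'(1)=0$, we have $N_\mu''(1)=-\sum_k\langle\xi_1^2\rangle_k\psi_k(1)^2<0$. Also $Q(2y_0/\Lambda)/\Lambda$ is a Riemann sum for (C.1), so it is negative for large $\Lambda$.

*(b)* For $\sigma\le1$ we have $Q=2$. For larger $\sigma$ we use
$$R_1(s)=2(d+2)s(1-s)^{d/2},\qquad R_2(s)=(1-s)^{d/2}\big((3d+7)s-1\big).$$
Both are positive and log-concave on $[\frac19,1)$, so their minima on subintervals occur at endpoints.

*The range $1\le\sigma\le4$.* Here $\min Q=Q(\pi)=2-2R_1(1/\sigma)$. We have $R_1(1)=0$, and $R_1(\frac14)>1.29$ for $d\le7$. By log-concavity, $\min Q$ changes sign exactly once. It does so where $R_1(1/\sigma)=1$, that is, at $\sigma_c$.

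*The range $4\le\sigma\le9$.* Here
$$\tfrac12Q(\pi)=1+2(1-4/\sigma)^{d/2+1}-R_1(1/\sigma),\qquad Q(2\pi/3)=2-R_2(1/\sigma)-R_2(4/\sigma).$$
We split the range at a point $s_d$. Evaluation at the endpoints gives the following bounds.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $s_d$ | 4.5 | 5 | 6 | 7 | 8 | 9 | 9 |
| $R_1(1/\sigma)$ on $[4,s_d]$ is at least | 1.17 | 1.28 | 1.26 | 1.25 | 1.25 | 1.24 | 1.32 |
| $1+2(1-4/s_d)^{d/2+1}$ is at most | 1.08 | 1.08 | 1.13 | 1.16 | 1.18 | 1.20 | 1.15 |
| $R_2(1/\sigma)$ on $[s_d,9]$ is at least | 0.10 | 0.39 | 0.65 | 0.87 | 1.07 | | |
| $R_2(4/\sigma)$ on $[s_d,9]$ is at least | 2.56 | 1.88 | 1.86 | 1.81 | 1.76 | | |

Thus $Q(\pi)<0$ for $4\le\sigma\le s_d$, and $Q(2\pi/3)<0$ for $s_d<\sigma\le9$.

*The range $\Lambda\ge3$.* We use two classical facts [15, §§3.3, 13.74]:
$$\int_{-1}^1(1-z^2)^\alpha e^{i\omega z}dz=\sqrt\pi\,\Gamma(\alpha+1)(2/\omega)^{\alpha+1/2}J_{\alpha+1/2}(\omega),$$
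$$J_\nu(\omega)^2\le\frac{2}{\pi\sqrt{\omega^2-\nu^2}}\qquad(\omega>\nu\ge\tfrac12).$$
For $\nu\le6$ and $\omega\ge6\pi$, the second gives $|J_\nu(\omega)|\le1.03\sqrt{2/(\pi\omega)}$.

Apply Poisson summation to $F$ and to $F+K=2(1-z^2)^{d/2+1}$. Writing $Q_0=1+\sum_kF(k/\Lambda)$ for the constant coefficient of $Q$, we obtain
$$Q_0\le1+\eta_d,\qquad Q(0)\ge I_d\Lambda-\frac{\eta_d}{3\pi},$$
where
$$\eta_d=\frac{4.12\,\Gamma(\frac d2+2)\,\zeta(\frac d2+1)}{\pi^{d/2+1}\,3^{d/2}},\qquad I_d=2\int_{-1}^1(1-z^2)^{d/2+1}dz .$$
These constants satisfy $\eta_1<1.49$, $\eta_2<0.46$, $\eta_3<0.21$, $I_2>2.13$ and $I_3>1.96$. For $4\le d\le7$ they satisfy $\eta_d<0.11$ and $I_d>1.54$.

Let $2\le d\le7$ and $l=\lceil\Lambda\rceil\le4\Lambda/3$. The degree of $Q$ is less than $l$, so its mean over the $l$ multiples of $2\pi/l$ is $Q_0$. If $Q\ge0$, then $Q(0)\le lQ_0$, which gives $I_d\le\frac43+1.37\eta_d$. This contradicts the values above.

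Let $d=1$ and $l=\lceil\Lambda/2\rceil$, so that $l/\Lambda\in[\frac12,\frac34]$. On this interval $K>1.29$, by log-concavity in $z^2$. The mean of $Q$ over the solutions of $e^{il\theta}=-1$ is $Q_0-2K(l/\Lambda)<2.49-2.58<0$.

*(c)* Only $k=0,1$ contribute. Write $\nu=\nu_1$ and $r=\langle1\rangle_1/\langle\xi_1^2\rangle_0$. Then $D_\mu(0)=\langle\xi_1^2\rangle_0(1-2\nu r)$, which proves the second claim. Since $\mu\le\mu_c$, it also gives $r\le1/(2\nu)<0.203$.

We have $\psi_1^2=1-\cos\pi\tau$ and $\int_0^1\tau\psi_1^2=\frac12(1+1/\nu)$. Integration by parts gives
$$\int_0^1(\nu\psi_1f_1-\psi_1'f_1')=1+\xi_1^2\Big(1+\frac1\nu\Big),\qquad2\int_0^1\psi_1p_1=\frac12+\frac3{2\nu},\qquad2\int_0^1\psi_1q_1=\frac{\nu+2}{\nu^2}.$$
Therefore
$$\int_0^1T_0=\frac{\xi_1^2}2-\frac{5\xi_1^4}6,\qquad\int_0^1T_1=1+\Big(2+\frac3\nu\Big)\xi_1^2+\frac{\nu+2}{\nu^2}\xi_1^4 .$$
Put $w=\sigma-1\in[0,3]$. By (C.6),
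$$\begin{aligned}\frac{N_\mu(0)}{\langle\xi_1^2\rangle_0}&=\frac12-\frac{5\nu(1+w)}{2(d+4)}+r\Big(1+\frac{(2\nu+3)w}{d+2}+\frac{3(\nu+2)w^2}{(d+2)(d+4)}\Big)\\&\le\frac12-\frac{6.168}{d+4}+r-\frac{w}{d+4}\Big(4.558-\frac{11.37}{d+2}\Big).\end{aligned}$$
The inequality uses $5\nu/2>6.168$, $r(2\nu+3)<1.61$ and $3r(\nu+2)w<8.15$.

For $d\le4$ the last bracket is positive, so the right side is at most $0.5-0.771+0.203<-0.06$.

For $5\le d\le7$, maximizing $s^2(1-s)^{d/2-1}$ over $s=1/\sigma$ gives
$$r=\frac{(d+2)w}{\nu}\,s^2(1-s)^{d/2-1}\le\frac{16w}{\nu(d+2)}\Big(\frac{d-2}{d+2}\Big)^{d/2-1}\le0.26\,w .$$
The last subtracted term is at least $0.266\,w$. So the right side is at most $0.5-6.168/11<-0.06$. ∎

## Appendix D. Proofs from Section 5

**Proof of Theorem 5.1.** Scale $B$ to have length $2\pi$, and fix $m$.

If $m=1$, then $G=0$. If $m=2$, then at a maximum point of $\phi_2|_B$ the tangent vector lies in the kernel of $G$. In both cases $\delta=\pi/2$.

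Let $m\ge3$. By Lemmas B.1 and 3.2, every sequence $\varepsilon\to0$ has a subsequence along which $u_1,\dots,u_m$ converge smoothly to orthonormal eigenfunctions $w_1,\dots,w_m$ of the circle, belonging to its first $m$ eigenvalues. The function $\Gamma=\sum_jw_j'^2$ is positive. Since $L=2\kappa\partial_s^2+\kappa'\partial_s$, we have $\sum_jw_j'Lw_j=(\kappa\Gamma)'$. Equations (B.5)–(B.7) also hold for fixed $m$, and they give
$$\varepsilon^{-2}\delta(m,\varepsilon)\to\frac a2,\qquad a=\Big\|\frac{(\kappa\Gamma)'}{\Gamma}\Big\|_\infty.\tag{D.1}$$

*(a)* In view of Appendix A, it suffices to show that $a/2\ge\|\kappa'\|_\infty/55$, because $1/55>c_*$. For odd $m$, the function $\Gamma$ is constant and $a=\|\kappa'\|_\infty$.

For $m=2l$ with $l\ge2$, we may normalize $\Gamma$ so that
$$\Gamma=1-\gamma\cos(2ls+\theta_0),\qquad\gamma=\frac{3l}{2l^2+1}\le\frac23,\qquad2l\gamma<3 .$$
Integrate $|(\kappa\Gamma)'|\le a\Gamma$ from a zero of $\kappa$ to a given point, along whichever arc carries at most half of $\int\Gamma=2\pi$. This gives $|\kappa\Gamma|\le\pi a$. Moreover,
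$$\frac{|\Gamma'|}{\Gamma^2}\le3\max_\theta\frac{|\sin\theta|}{(1-\frac23\cos\theta)^2}<3\cdot2.81,$$
the maximum being attained at $\cos\theta=(\sqrt{41}-3)/4$. Therefore
$$|\kappa'|\le a+|\kappa\Gamma|\,\frac{|\Gamma'|}{\Gamma^2}\le(1+8.43\pi)\,a\le27.5\,a,$$
as required.

*(b)* The curvature is positive, has period $\pi/2$, and has integral $\pi/2$ over a period. It therefore defines a closed convex curve.

Test the eigenvalue equation against $w\in\operatorname{span}(\cos2s,\sin2s)$. We have $\varrho=1-\varepsilon\tau\kappa$, and $\phi_j-u_j$ is $O(\varepsilon^3)$ with zero $\tau$-mean. It follows that
$$(\lambda_j-4)\int u_jw\,ds=\frac{\varepsilon^2}3\int\kappa^2u_j'w'\,ds+O(\varepsilon^4).$$
So $w_4$ and $w_5$ diagonalize the form $\int\kappa^2w'^2$ on this plane, with $w_4$ belonging to the smaller eigenvalue.

Since $\kappa$ is even, the form is diagonal in the basis $\cos2s,\sin2s$. Since $\kappa^2$ is a strictly increasing function of $\cos4s$, its value at $\cos2s$ is the smaller one. Hence $w_4$ is proportional to $\cos2s$, and $\Gamma$ is proportional to $1+4\sin^22s$. Thus $\kappa\Gamma$ is constant, and (D.1) gives $\delta(4,\varepsilon)=o(\varepsilon^2)$. ∎
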